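# When does the approximate partial AUC select the best additive score?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Boosting methods for the area under the ROC curve (AUC) and the partial AUC (pAUC) maximize a smoothed criterion over additive scores. The known justification for smoothing uses the likelihood ratio as a competitor, so it is silent when the additive model is misspecified. We ask whether the smoothed criterion still leads to the best additive score.

**Results:** We work at the population level, with markers that have joint densities and with arbitrary score plots. For the full AUC, a bounded symmetric unimodal smoothing kernel leads to the best additive score, for all densities and all numbers of markers, if and only if it is the density of a difference of two conditionally independent and identically distributed variables. The normal and sigmoid approximations qualify, and the ramp does not. For every range of false positive rates other than [0,1], the approximate pAUC of Komori and Eguchi fails for some smooth densities with sufficiently many markers, whatever the scale and roughness parameters. Smoothing both the true and the false positive rate with a normal kernel succeeds for every range and all densities.

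**Conclusions:** With continuous markers, a suitably smoothed criterion identifies the best additive performance without any assumption that the model is correct. Smoothings that are equally valid for unrestricted scores need not be equally valid for additive ones.

## Background

Komori and Eguchi [1] combine markers into an additive score $F(\boldsymbol x)=\sum_k F_k(x_k)$ by boosting an approximate pAUC. Their method extends AUCBoost [2] and builds on earlier normal and sigmoid approximations of the AUC [3,4]. Their Theorem 1 shows that the approximate and the exact pAUC have the same supremum over all scores. The argument moves a score towards a monotone function of the likelihood ratio, and this move generally leaves the additive model.

One might hope to close the gap by making the smoothing scale $\sigma$ small. However, as observed in [1], $\sigma$ is absorbed by the scale of $F$. The criterion chooses its own amount of smoothing, and it will keep a positive amount if blurring the ranks is profitable. Does it nevertheless select the best additive score?

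The consistency theory of pairwise losses, for convex losses [5] and for symmetric losses such as the sigmoid [6], concerns all measurable scores. For restricted classes, the closest work we know is that of Mao et al. [7]. They show that distribution-free regret bounds are vacuous for equicontinuous classes, and obtain positive bounds by allowing abstention. We know of no result that decides which smoothings are consistent in a misspecified additive model.

This paper is organized as follows. The Methods section defines the criteria and states three theorems: a characterization for the full AUC, a negative result for the approximate pAUC, and a repair. The Results and Discussion section applies them to common smoothing functions and compares the additive model with other classes. The proofs are in two additional files at the end.

## Methods

### pAUC and its approximations

#### Partial area under the ROC curve

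Let $\boldsymbol X\in\mathbb R^p$ have Lebesgue density $g_0$ for controls and $g_1$ for cases. We write $P_y$ and $E_y$ for probability and expectation in class $y$. The *class laws* of a score are its distributions under $P_0$ and $P_1$.

Let $R_F(u)$ be the largest true positive rate (TPR) among threshold tests on $F$ with false positive rate (FPR) at most $u$, with ties broken at random. For $0\le\alpha_1<\alpha_2\le1$, put

$$\mathrm{pAUC}(F)=\int_{\alpha_1}^{\alpha_2}R_F(u)\,du,\qquad \ell=\alpha_2-\alpha_1 .$$

The range $[0,1]$ gives the AUC. Let $\mathcal A$ be the set of additive scores with real-valued measurable score plots $F_k$. The target is

$$S=\sup_{F\in\mathcal A}\mathrm{pAUC}(F).$$

#### Approximate AUC and pAUC

A *kernel* is a bounded even probability density $\kappa$ that is nonincreasing on $[0,\infty)$. Let $K$ be its distribution function. For an independent case $\boldsymbol X^{(1)}$ and control $\boldsymbol X^{(0)}$, put $D=F(\boldsymbol X^{(1)})-F(\boldsymbol X^{(0)})$ and

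$$\mathrm{AUC}_\kappa(F)=E\,K(D).$$

Suppose $F$ has continuous class laws, and let $c_i$ be a threshold with $\mathrm{FPR}(c_i)=\alpha_i$. The approximate pAUC of [1] smooths only the comparisons between the two thresholds:

$$\mathrm{pAUC}_\sigma(F)=\ell\,\mathrm{TPR}(c_1)+E\Big[\Phi(D/\sigma)\,\mathbf 1\{F(\boldsymbol X^{(0)}),F(\boldsymbol X^{(1)})\in[c_2,c_1]\}\Big].$$

Here $\Phi$ is the standard normal distribution function. Suprema of this criterion are taken over scores with continuous class laws. The objective of [1] subtracts $\lambda\,\mathrm{Pen}(F)$ from it, where $\mathrm{Pen}(F)=\sum_k\int (F_k'')^2$. For $\lambda>0$, the score plots are taken to be twice continuously differentiable.

We also consider

$$\mathrm{pAUC}^*_\sigma(F)=\mathrm{pAUC}(F+N),\qquad N\sim\mathcal N(0,\sigma^2/2)\text{ independent of }\boldsymbol X .$$

This is the partial area under the curve traced by the smoothed rates $E_y\Phi(\sqrt2\,(F-c)/\sigma)$, $y=0,1$. It is the population form of the kernel ROC estimator [8]. On the range $[0,1]$, both $\mathrm{pAUC}_\sigma$ and $\mathrm{pAUC}^*_\sigma$ reduce to $\mathrm{AUC}_\kappa$ with a normal kernel.

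#### Consistency in the additive model

A criterion $\mathcal M$ is *consistent* at $(g_0,g_1)$ if, for every sequence $F^{(n)}\in\mathcal A$,

$$\mathcal M(F^{(n)})\to\sup_{\mathcal A}\mathcal M\quad\text{implies}\quad \mathrm{pAUC}(F^{(n)})\to S .$$

### Relationship between AUC and approximate AUC

We call $\kappa$ a *difference kernel* if it is the density of $N-N'$, where $N$ and $N'$ are independent and identically distributed given some random parameter.

**Theorem 1.** *For the range $[0,1]$ and a kernel $\kappa$, the following are equivalent.*

*(a) $\mathrm{AUC}_\kappa$ is consistent for every $p$ and all densities $g_0,g_1$.*

*(b) $\sup_{\mathcal A}\mathrm{AUC}_\kappa=S$ for every $p$ and all densities $g_0,g_1$.*

*(c) $\kappa$ is a difference kernel.*

*If (c) fails, there are $p$, smooth positive densities and $\zeta>0$ such that every additive score within $\zeta$ of $\sup_{\mathcal A}\mathrm{AUC}_\kappa$ has AUC at most $S-\zeta$.*

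Additional file 1 proves that (c) implies (a) and (b). Additional file 2 proves the rest.

### Relationship between pAUC and approximate pAUC

The normal kernel satisfies (c). For a partial range, this is not enough.

**Theorem 2.** *Let $[\alpha_1,\alpha_2]\ne[0,1]$. There are $p$, smooth positive densities and $\zeta>0$ such that, for every $\sigma>0$ and $\lambda\ge0$,*

$$\sup_{\mathcal A}\{\mathrm{pAUC}_\sigma-\lambda\,\mathrm{Pen}\}>S,$$

*and every additive score within $\zeta$ of this supremum has pAUC at most $S-\zeta$.*

The failure comes from the unsmoothed thresholds, and it disappears when they are smoothed as well.

**Theorem 3.** *For every range, every $\sigma>0$, every $p$ and all densities $g_0,g_1$, we have $\sup_{\mathcal A}\mathrm{pAUC}^*_\sigma=S$, and $\mathrm{pAUC}^*_\sigma$ is consistent. The supremum is not attained unless $g_0=g_1$ almost everywhere.*

**Corollary 1.** *Let $\mathcal M$ be $\mathrm{pAUC}^*_\sigma$ on any range, or $\mathrm{AUC}_\kappa$ with a difference kernel on $[0,1]$. If $F^{(\lambda)}$ maximizes $\mathcal M-\lambda\,\mathrm{Pen}$ over additive scores up to $o(1)$ as $\lambda\downarrow0$, then $\mathrm{pAUC}(F^{(\lambda)})\to S$.*

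See Additional file 1 for Theorem 3 and Corollary 1, and Additional file 2 for Theorem 2.

## Results and Discussion

### Comparison of smoothing functions

A difference kernel has a nonnegative characteristic function, because that function is an average of squared moduli. This gives the negative entries of Table 1. The positive entries are classical representations; for the sigmoid, see [9].

**Table 1: Consistency of the approximate AUC for all additive problems with continuous markers.**

| Smoothing function | Kernel | Consistent | Reason |
|---|---|---|---|
| Normal | normal | yes | $N$ is normal |
| Sigmoid | logistic | yes | $N$ is Gumbel |
| Arctangent | Cauchy | yes | $N$ is Cauchy |
| Piecewise quadratic | triangular | yes | $N$ is uniform |
| Ramp | uniform | no | $\sin t/t$ changes sign |
| Cubic step | Epanechnikov | no | $3(\sin t-t\cos t)/t^3$ changes sign |

The normal and sigmoid approximations are treated as interchangeable in [1]. Theorem 1 supports this even under misspecification, and shows that it does not extend to every smooth step function.

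### Comparison with unrestricted and linear scores

Put

$$\Delta(\boldsymbol x,\boldsymbol x')=g_0(\boldsymbol x)g_1(\boldsymbol x')-g_1(\boldsymbol x)g_0(\boldsymbol x').$$

Antisymmetry gives

$$\mathrm{AUC}_\kappa(F)=\tfrac12+\tfrac12\iint\big\{K(F(\boldsymbol x')-F(\boldsymbol x))-\tfrac12\big\}\,\Delta\,d\boldsymbol x\,d\boldsymbol x'. \tag{1}$$

The same formula holds for the AUC, with $K$ replaced by the Heaviside function $H$, where $H(0)=1/2$.

The best unrestricted AUC is $A^*=\frac12+\frac14\iint|\Delta|$. A pointwise comparison in (1) gives the familiar bound

$$A^*-\mathrm{AUC}(F)\le2\{A^*-\mathrm{AUC}_\kappa(F)\}.$$

Hence every kernel is consistent when $S=A^*$. The distinctions in Table 1 arise only under misspecification.

For linear scores, no kernel is consistent for all densities. Take one marker. Let controls be uniform on $[0,\eta]$. Let cases be uniform on $[-\eta,0]$ with probability $0.6$ and uniform on $[1,2]$ otherwise. Positive slopes have AUC $0.4$ and negative slopes have AUC $0.6$. For $\eta\le1/3$, no slope $\le0$ has $\mathrm{AUC}_\kappa$ above $0.6$, whereas the slope $\eta^{-1/2}$ has $\mathrm{AUC}_\kappa\to0.7$ as $\eta\to0$. The smoothed criterion therefore chooses the wrong sign. This is an instance of noise improving a suboptimal detector [10].

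### Why the additive model behaves differently

With a difference kernel, smoothing amounts to adding independent noise to the score. Two facts then give consistency.

First, a rapidly varying plot of a continuous marker can imitate the noise. The smoothed value therefore never exceeds $S$. This is purification in the sense of Dvoretzky, Wald and Wolfowitz [11].

Second, noise is wasteful whenever it mixes subjects with different likelihood ratios. Small oscillations of a common frequency in all the plots recover part of the lost area at first order. The idea that fast oscillations produce an area term is borrowed from control theory [12].

For the negative results, we construct distributions on which every additive score behaves like a multiple of one fixed score plus independent noise. On these distributions, the additive model can imitate no smoothing other than that by a difference kernel.

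## Conclusions

For the full AUC, Theorem 1 determines exactly which kernels are consistent in every additive problem with continuous markers. For a partial range, the approximate pAUC of [1] is not always consistent in this sense, and smoothing both rates with a normal kernel restores consistency.

These statements concern near-maximizers of population criteria. They do not show that a greedy boosting path reaches such a maximizer, and they give no rate of convergence. The positive results use the continuity of the markers. The counterexamples use many dependent markers, and we have not determined how few would suffice.

## Additional material

### Additional file 1: Proofs of the positive results

Let $w=\mathbf 1_{[\alpha_1,\alpha_2]}$ and $\omega(u)=\int_u^1w$. For a score $G$, let

$$\rho_G(c)=P_0(G>c)+U\,P_0(G=c),$$

where $U$ is an independent uniform variable on $[0,1]$. Then

$$\mathrm{pAUC}(G)=E_1\,\omega(\rho_G(G)).$$

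This formula has two consequences.

- **(C1)** If the class laws of $G_n$ converge weakly to continuous class laws of $G$, then $\mathrm{pAUC}(G_n)\to\mathrm{pAUC}(G)$. Indeed, the distribution functions converge uniformly.
- **(C2)** If $N$ is independent noise with a density, then $\mathrm{pAUC}(G+N/t)\to\mathrm{pAUC}(G)$ as $t\to\infty$. In the limit, the noise only breaks ties at random.

**Lemma 1.** *Let $G=\sum_kG_k(X_k,U_k)$, where the $U_k$ are independent uniform variables independent of $\boldsymbol X$. If $G$ has continuous class laws, then $\mathrm{pAUC}(G)\le S$.*

*Proof.* Approximate each $G_k$ by continuous functions, in probability under both classes. Let $\{n\boldsymbol X\}$ be the vector of fractional parts of the $nX_k$. By the Riemann–Lebesgue lemma, $(\boldsymbol X,\{n\boldsymbol X\})$ converges in law to $(\boldsymbol X,\boldsymbol U)$ in each class. Substitute $\{nX_k\}$ for $U_k$ and take a diagonal sequence. This gives scores in $\mathcal A$ whose class laws converge weakly to those of $G$. Apply (C1). ∎

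Now fix independent noise $N$ with density $q\in L^2$. For $F\in\mathcal A$ and a bounded complex function $A$, define

$$\nu_y^A(z)=E_y[A(\boldsymbol X)\,q(z-F(\boldsymbol X))],\qquad f_y=\nu_y^1,\qquad T_y(z)=\int_z^\infty f_y .$$

Thus $f_y$ is the density of $F+N$ in class $y$. Let $I$ be the interval $\{z:\alpha_1\le T_0(z)\le\alpha_2\}$.

**Lemma 2.** *There is a function $r(\varepsilon)\to0$ as $\varepsilon\downarrow0$, depending only on $p$ and $q$, with the following property. For every $F\in\mathcal A$ and every $A(\boldsymbol x)=\prod_k a_k(x_k)$ with $|a_k|\le1$,*

$$S-\mathrm{pAUC}(F+N)\ \ge\ \varepsilon\Big\{2^{1-2p}\Big|\int_I\operatorname{Im}\big(\nu_0^A\,\overline{\nu_1^A}\big)\,dz\Big|-r(\varepsilon)\Big\}.$$

*Proof.* Throughout, $o(1)$ and $O(\cdot)$ are uniform in $F$ and $A$.

*Step 1: construction.* Let $b(z)$ be the probability density proportional to $\{\sin(z/16)/z\}^4$. It is even, it has finite variance, and $\hat b$ vanishes outside $[-1/4,1/4]$. Put $B=b^{*p}$, $b_\varepsilon(z)=b(z/\varepsilon)/\varepsilon$ and $B_\varepsilon(z)=B(z/\varepsilon)/\varepsilon$. Write $e(z)=e^{iz/\varepsilon}$.

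Let $s_1=F_1(X_1)+N$, and let $s_k=F_k(X_k)$ for $k>1$. Given $(\boldsymbol X,N)$, draw independent variables $Z_k$ with densities

$$b_\varepsilon(z-s_k)\,\big[1+\operatorname{Re}\{a_k(X_k)e(z)\}\big].$$

These integrate to one because $\hat b(\pm1)=0$. The score $G=\sum_kZ_k$ is of the form in Lemma 1, so $\mathrm{pAUC}(G)\le S$.

Each of these densities is a sum of three terms, with spectra within $1/(4\varepsilon)$ of $0$, $1/\varepsilon$ and $-1/\varepsilon$, respectively. Terms with disjoint spectra have zero convolution. Hence the density of $G$ in class $y$ is exactly

$$B_\varepsilon*f_y+\operatorname{Re}\{e\cdot(B_\varepsilon*v_y)\},\qquad v_y=2^{1-p}\nu_y^A .$$

*Step 2: expansions.* Let $d_y$ be this density minus $f_y$, and let $\delta_y(z)=\int_z^\infty d_y$. We claim that

$$\|d_y-\operatorname{Re}(ev_y)\|_2=o(1),\qquad \|\delta_y/\varepsilon+\operatorname{Im}(ev_y)\|_2=o(1). \tag{2}$$

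After the factor $e$ is removed where present, the errors are obtained from $f_y$ or $v_y$ by Fourier multipliers $m(\varepsilon t)$. Up to unimodular constants, $m(s)$ is one of

$$\hat B(s)-1,\qquad \frac{\hat B(s)-1}{s},\qquad \frac{\hat B(s)}{1+s}-1 .$$

Each is bounded and tends to $0$ as $s\to0$. Since $|\hat f_y|,|\hat v_y|\le|\hat q|$, Plancherel's theorem and dominated convergence give (2). It follows that

$$\|\delta_0\|_\infty^2\le\|\delta_0\|_2\,\|d_0\|_2=O(\varepsilon).$$

*Step 3: the change in area.* Put $f_y^s=f_y+sd_y$ and $T_y^s=T_y+s\delta_y$ for $0\le s\le1$. Differentiate $\omega(T_0^s)f_1^s$ in $s$, integrate over $s$ and $z$, and integrate the term containing $d_1=-\delta_1'$ by parts. This gives

$$\mathrm{pAUC}(G)-\mathrm{pAUC}(F+N)=\int_0^1\!\!\int w(T_0^s)\,(\delta_1f_0^s-\delta_0f_1^s)\,dz\,ds .$$

By (2) and the Cauchy–Schwarz inequality, the right side divided by $\varepsilon$ equals

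$$\int_0^1\!\!\int w(T_0^s)\Big[\operatorname{Im}\{e\,(v_0f_1-v_1f_0)\}+s\operatorname{Im}(v_0\overline{v_1})\Big]\,dz\,ds+o(1). \tag{3}$$

The bracket is at most $3f_0f_1$ in absolute value. For any measurable set $E$ and any $M>0$,

$$\int_Ef_0f_1\le M\int_Ef_0+\|q\|_2\,\|(q-M)_+\|_2. \tag{4}$$

So $\int_Ef_0f_1=o(1)$ whenever $\int_Ef_0=o(1)$.

The weights $w(T_0^s)$ and $w(T_0)=\mathbf 1_I$ differ only where $T_0$ is within $\|\delta_0\|_\infty$ of $\alpha_1$ or $\alpha_2$. That set has $f_0$-mass at most $4\|\delta_0\|_\infty$. By (4), we may replace the weight in (3) by $\mathbf 1_I$.

For $h=\mathbf 1_I\,(v_0f_1-v_1f_0)$, we have

$$\Big|\int eh\Big|\le\tfrac12\|h(\cdot+\pi\varepsilon)-h\|_1=o(1).$$

To see the last step, note that translation changes each of $f_y$ and $v_y$ by at most $\|q(\cdot+\pi\varepsilon)-q\|_2$ in $L^2$. It changes $\mathbf 1_I$ on a set of length at most $2\pi\varepsilon$. This set has $f_0$-mass at most $\|q\|_2\sqrt{2\pi\varepsilon}$, so (4) applies.

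Thus (3) equals $\frac12\int_I\operatorname{Im}(v_0\overline{v_1})+o(1)$. Conjugating all the $a_k$ reverses the sign of the integral, which proves the lemma. ∎

Define

$$k_F(\boldsymbol x,\boldsymbol x')=\int_Iq(z-F(\boldsymbol x))\,q(z-F(\boldsymbol x'))\,dz,\qquad \Gamma_q(F)=\iint|\Delta|\,k_F .$$

Note that $0\le k_F\le\|q\|_2^2$ and $\iint|\Delta|\le2$.

**Lemma 3.** *If $F^{(n)}\in\mathcal A$ and $\mathrm{pAUC}(F^{(n)}+N)\to S$, then $\Gamma_q(F^{(n)})\to0$.*

*Proof.* We have

$$\iint A(\boldsymbol x)\overline{A(\boldsymbol x')}\,\Delta\,k_F=2i\int_I\operatorname{Im}\big(\nu_0^A\overline{\nu_1^A}\big).$$

In Lemma 2, let $n\to\infty$ and then $\varepsilon\to0$. This shows that the left side tends to zero along $F^{(n)}$ for every product $A$ with bounded factors.

Apply the polarization identity

$$a(x)\overline{a'(x')}=\tfrac14\sum_{j=0}^3i^j\,(a+i^ja')(x)\,\overline{(a+i^ja')(x')}$$

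in each of the $p$ coordinates. It follows that $\iint\varphi\,\Delta\,k_{F^{(n)}}\to0$ whenever $\varphi$ is the indicator of a box in $\mathbb R^{2p}$.

Linear combinations of such indicators approximate $\operatorname{sgn}\Delta$ in $L^1(|\Delta|)$. Since the $k_{F^{(n)}}$ are uniformly bounded, we may take $\varphi=\operatorname{sgn}\Delta$. ∎

**Proof of Theorem 1, (c) implies (a) and (b).** Let $\pi$ be the distribution of the conditional law $m$ of $N$. Then $\hat\kappa=\int|\hat m|^2\,d\pi\ge0$.

Since $\kappa$ is bounded, $\int\hat\kappa(t)e^{-st^2}dt$ is bounded as $s\downarrow0$. Hence $\hat\kappa$ is integrable. So $\pi$-almost every $m$ has a density $q\in L^2$, and $\int\|q\|_2^2\,d\pi<\infty$. We take the continuous version

$$\kappa(t)=\int\!\!\int q(z)q(z+t)\,dz\,d\pi .$$

Let $N_q$ have density $q$. By Lemma 1,

$$\mathrm{AUC}_\kappa(F)=\int\mathrm{AUC}(F+N_q)\,d\pi\le S .$$

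Also $\mathrm{AUC}_\kappa(tF)\to\mathrm{AUC}(F)$ as $t\to\infty$. This proves (b).

Now let $\mathrm{AUC}_\kappa(F^{(n)})\to S$. The nonnegative quantities $S-\mathrm{AUC}(F^{(n)}+N_q)$ tend to zero in $L^1(\pi)$. Every subsequence therefore has a further subsequence along which they tend to zero $\pi$-almost everywhere. Here $I=\mathbb R$. Lemma 3 and dominated convergence give

$$\iint|\Delta|\;\kappa\big(F^{(n)}(\boldsymbol x')-F^{(n)}(\boldsymbol x)\big)=\int\Gamma_q(F^{(n)})\,d\pi\to0. \tag{5}$$

Given $\gamma\in(0,1/2)$, choose $t_\gamma$ with $1-K(t_\gamma)=\gamma$. Unimodality gives $\kappa(t_\gamma)>0$ and

$$|K-H|\le\gamma+\kappa/\kappa(t_\gamma).$$

By (1) and (5), $\limsup|\mathrm{AUC}(F^{(n)})-\mathrm{AUC}_\kappa(F^{(n)})|\le\gamma$. Since $\gamma$ is arbitrary, (a) follows. ∎

**Proof of Theorem 3.** Lemma 1 and (C2) give $\sup_{\mathcal A}\mathrm{pAUC}^*_\sigma=S$.

Let $q$ be the density of the normal noise $N$. Fix $L>0$ and put $\beta=P(N>L)$. We show that, for every $F\in\mathcal A$,

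$$\mathrm{pAUC}(F+N)\le\mathrm{pAUC}(F)+2\beta+\Gamma_q(F)/q(L). \tag{6}$$

For $u\in(\alpha_1,\alpha_2)$, choose $z$ with $T_0(z)=u$. The test $\varphi(\boldsymbol x)=P(F(\boldsymbol x)+N>z)$ has FPR $u$ and TPR $R_{F+N}(u)$.

Let $E=\{|F-z|\le L\}$. Define $\varphi_L=\varphi$ on $E$ and $\varphi_L=\mathbf 1\{F>z\}$ off $E$. Then $|\varphi_L-\varphi|\le\beta$.

There is a randomized threshold test $\psi$ on $F$ that agrees with $\varphi_L$ off $E$ and satisfies $E_0\psi=E_0\varphi_L\le u+\beta$. Since $E_0(\varphi_L-\psi)=0$,

$$E_1(\varphi_L-\psi)\le\int_E\Big|g_1-\frac{f_1(z)}{f_0(z)}g_0\Big|\le\frac{1}{f_0(z)\,q(L)}\iint|\Delta|\,q(z-F(\boldsymbol x))\,q(z-F(\boldsymbol x')).$$

The second inequality uses $q(z-F)\ge q(L)$ on $E$, together with

$$f_0(z)g_1(\boldsymbol x')-f_1(z)g_0(\boldsymbol x')=\int q(z-F(\boldsymbol x))\,\Delta(\boldsymbol x,\boldsymbol x')\,d\boldsymbol x .$$

Hence $R_{F+N}(u)$ is at most $R_F(u+\beta)+\beta$ plus the bound above, where $R_F=1$ beyond $1$. Integrating over $u$, with $|du|=f_0(z)\,dz$, gives (6).

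Consistency follows from (6) and Lemma 3, on letting $n\to\infty$ and then $L\to\infty$.

If $F$ attains the supremum, Lemma 3 gives $\Gamma_q(F)=0$. Since $k_F>0$ everywhere, $\Delta=0$ almost everywhere. Integrating out one argument gives $g_0=g_1$. ∎

**Proof of Corollary 1.** Both criteria are continuous under convergence in probability of the score; for $\mathrm{pAUC}^*_\sigma$ this follows from (C1). Their supremum is therefore unchanged on restricting to smooth, compactly supported plots. For each score $F$ with such plots,

$$\mathcal M(F^{(\lambda)})\ge\mathcal M(F)-\lambda\,\mathrm{Pen}(F)-o(1).$$

Thus $\mathcal M(F^{(\lambda)})\to\sup_{\mathcal A}\mathcal M$, and Theorem 1 or Theorem 3 applies. ∎

### Additional file 2: Proofs of the negative results

We say that two laws are *$\varepsilon$-close* if their distribution functions differ by at most $\varepsilon$ everywhere.

**Lemma 4.** *Let $\mu_0,\mu_1$ be laws on $\mathbb R$ whose atoms, if any, are rational. Let $W$ have law $\mu_y$ in class $y$, and let $\varepsilon>0$. There are $p$ and smooth positive densities $g_0,g_1$ with the following properties.*

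*(i) Some $F^\circ\in\mathcal A$, with nondecreasing step functions as plots, has class laws $\varepsilon$-close to $\mu_0,\mu_1$.*

*(ii) For every $G\in\mathcal A$, there are a constant $a$ and a variable $N$, independent of $W$ and the class, such that the class laws of $G$ are $\varepsilon$-close to those of $aW+N$.*

*Proof.* Replacing $\mu_y$ by a close law preserves closeness of the laws of $aW+N$, for all $a$ and $N$. We may therefore assume that $t=nW$ is an integer with $|t|\le m$, for fixed integers $n$ and $m$.

Let $p$ be a large multiple of $6$. Given $t$, draw $\boldsymbol\xi$ uniformly from the vectors in $\{0,1\}^p$ with sum $p/2+t$. Put $X_k=\xi_k+U_k$, with independent uniform variables $U_k$ on $[0,1)$. Then

$$F^\circ(\boldsymbol x)=n^{-1}\Big(\sum_k\mathbf 1\{x_k\ge1\}-p/2\Big)$$

equals $W$, which gives (i).

For $G\in\mathcal A$, put $d_k=G_k(1+U_k)-G_k(U_k)$. These variables are independent of each other and of $\boldsymbol\xi$. Let $a_0$ be a median of the average of their laws. Then

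$$\tilde G:=G-a_0t=\frac{a_0p}{2}+\sum_kG_k(U_k)+\sum_k(d_k-a_0)\,\xi_k .$$

By Hoeffding's inequality, with probability at least $1-2e^{-p/18}$ there are at least $p/3$ indices with $d_k\ge a_0$ and at least $p/3$ with $d_k\le a_0$. Condition on such a value of $\boldsymbol U$. Partition the indices into sets $\mathcal K_+$ and $\mathcal K_-$, each of size at least $p/3$, with $d_k\ge a_0$ on $\mathcal K_+$ and $d_k\le a_0$ on $\mathcal K_-$.

Fix $c$. Let $\phi(i,j)$ be the probability that $\tilde G>c$ when $\boldsymbol\xi$ has $i$ ones placed uniformly in $\mathcal K_+$ and $j$ ones placed uniformly in $\mathcal K_-$. This function is nondecreasing in $i$ and nonincreasing in $j$. Extend it to $\mathbb Z^2$ by truncating its arguments to their ranges.

When $\sum_k\xi_k=s$, let $I_s$ and $J_s=s-I_s$ be the hypergeometric numbers of ones in the two sets. Put $\Pi_s=E\,\phi(I_s,J_s)$. Monotonicity gives

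$$E\,\phi(s-J_{s+1},J_{s+1})\le\Pi_{s+1}\le E\,\phi(I_{s+1},s-I_{s+1}).$$

Therefore

$$|\Pi_{s+1}-\Pi_s|\le\max\{d_{\rm TV}(I_{s+1},I_s),\ d_{\rm TV}(J_{s+1},J_s)\}.$$

The laws of $I_{s+1}$ and $I_s$ have a monotone likelihood ratio, and they can be coupled so that $I_s\le I_{s+1}\le I_s+1$. Their total variation distance is thus at most $\max_iP(I_s=i)$. By Stirling's formula, this is $O(p^{-1/2})$ for $|s-p/2|\le m$. The same holds for $J_s$.

Average over $\boldsymbol U$. The law of $\tilde G$ given any $t$ is then $O(mp^{-1/2})$-close to its law at $t=0$, uniformly in $G$. Let $N$ have the latter law, and take $a=na_0$. This gives (ii) for large $p$.

Finally, replace the two densities by smooth positive densities close to them in $L^1$. This changes the class laws of all scores by a uniformly small amount. ∎

**Proof of Theorem 1, failure of (c).**

*Step 1: separation.* Let $\mathcal D$ be the set of laws of differences of two conditionally independent and identically distributed variables. It is convex.

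It is also weakly closed. Suppose that exchangeable sequences $(N_i^{n})_{i\ge0}$ have difference laws converging to $\rho$. The sequences $(N_i^n-N_0^n)_{i\ge1}$ are exchangeable and tight. Any limit point is exchangeable with difference law $\rho$, so de Finetti's theorem gives $\rho\in\mathcal D$.

Since $\kappa\notin\mathcal D$, the Hahn–Banach theorem gives a bounded continuous even function $h_0$ with

$$\int h_0\,d\kappa>0\ge\int h_0\,d\rho\qquad(\rho\in\mathcal D).$$

Let $\tau_R(t)=(1-|t|/R)_+$. We have

$$\tau_R(x-x')=R^{-1}\int\mathbf 1\{x,x'\in[s,s+R]\}\,ds .$$

The restriction of a law to an interval is a multiple of a law. Hence $\int h_0\tau_R\,d\rho\le0$ for every $\rho\in\mathcal D$. Fix $R$ so large that $\int h_0\tau_R\,d\kappa>0$, and put $\tau=\tau_{2R}$.

For small $\gamma>0$, choose a smooth even function $h_1$ supported in $[-R,R]$ with $|h_1-h_0\tau_R|\le\gamma\tau$. The Lipschitz function $h=h_1-2\gamma\tau$ satisfies, for some $M>0$,

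$$\beta:=\int h\,d\kappa>0,\qquad \int h\,d\rho\le-\gamma\int\tau\,d\rho\quad(\rho\in\mathcal D),\qquad |h|\le M\tau. \tag{7}$$

*Step 2: the distributions.* Let $L>2R$ be an integer, and put $Z=M+\int_0^\infty|h'|$. Let $\mu_0$ be the point mass at $0$. Let $Z\mu_1$ have an atom of mass $M$ at $L$ and, for $t>0$, density $(-h'(t))_+$ at $t$ and $(h'(t))_+$ at $-t$.

For a variable $\xi$ with symmetric law $\rho$, put

$$V(\rho)=\int h\,d\rho+M\big\{P(|\xi|<L)+\tfrac12P(|\xi|=L)\big\}.$$

By (7), $V\ge0$. If $W\sim\mu_1$ is independent of $\xi$, Fubini's theorem gives

$$E\,H(W+\xi)=\frac12+\frac{V(\rho)}{2Z}.$$

For $a\ne0$, let $\rho$ be the law of $(N-N')/|a|$, where $N'$ is an independent copy of $N$. Let $\kappa_a$ be the law of a $\kappa$-distributed variable divided by $|a|$. The score $aW+N$ has

$$\mathrm{AUC}=\frac12+\operatorname{sgn}(a)\frac{V(\rho)}{2Z},\qquad \mathrm{AUC}_\kappa=\frac12+\operatorname{sgn}(a)\frac{V(\rho*\kappa_a)}{2Z}. \tag{8}$$

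Both equal $1/2$ when $a=0$.

Put $\chi=\gamma\beta/(8M)$. Choose a centred normal law $\rho_0$ with large variance, and then a large $L$, so that

$$V(\rho_0)\ge M-\chi,\qquad V(\kappa)\ge M+\beta/2 .$$

Apply Lemma 4. Replacing both class laws by $\varepsilon$-close ones changes each criterion in (8) by at most $2\varepsilon$.

*Step 3: comparison.* By (7), $V\le M$ on $\mathcal D$. Lemma 4(ii) then gives an upper bound for $S$. Lemma 1, applied to $F^\circ$ plus normal noise, gives a lower bound:

$$\frac12+\frac{M-\chi}{2Z}-2\varepsilon\le S\le\frac12+\frac{M}{2Z}+2\varepsilon .$$

On the other hand,

$$\mathrm{AUC}_\kappa(F^\circ)\ge\frac12+\frac{M+\beta/2}{2Z}-2\varepsilon .$$

For small $\varepsilon$, this shows that (b) fails.

Let $G$ be within $\zeta$ of $\sup_{\mathcal A}\mathrm{AUC}_\kappa$, and take $a$ and $N$ from Lemma 4. For small $\varepsilon$ and $\zeta$, (8) forces $a>0$ and $V(\rho*\kappa_a)\ge M+\beta/4$. Consequently,

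$$\frac\beta4\le\int h\,d(\rho*\kappa_a)\le M\int\tau\,d(\rho*\kappa_a)\le M\int\tau\,d\rho .$$

The last step uses Fourier inversion, with $\hat\tau\ge0$, $\hat\rho\ge0$ and $\hat\kappa_a\le1$.

Now (7) gives $V(\rho)\le M-2\chi$. Therefore

$$\mathrm{AUC}(G)\le S-\frac{\chi}{2Z}+4\varepsilon .$$

Taking $\varepsilon$ and $\zeta$ small proves the last assertion of the theorem. In particular, (a) fails. ∎

**Proof of Theorem 2.** The *excess* of a criterion will mean its value minus $(\alpha_2^2-\alpha_1^2)/2$, the partial area under the diagonal.

*Step 1: two formulas.* For $G$ with continuous class laws, put $D_G(c)=\mathrm{TPR}(c)-\mathrm{FPR}(c)$. The excess of the pAUC is

$$E_0\big[D_G(G)\,\mathbf 1\{c_2\le G\le c_1\}\big]. \tag{9}$$

Define $\Psi(c)$ to be $0$ for $c<c_2$, to be $\ell$ for $c>c_1$, and otherwise to be

$$E_0\big[\Phi((c-G)/\sigma)\,\mathbf 1\{c_2\le G\le c_1\}\big].$$

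This function is nondecreasing with values in $[0,\ell]$. We have $E_1\Psi(G)=\mathrm{pAUC}_\sigma(G)$ and, by symmetry of the normal law, $E_0\Psi(G)=\ell\alpha_1+\ell^2/2$. So the excess of $\mathrm{pAUC}_\sigma(G)$ is

$$\int D_G\,d\Psi\le\ell\,\sup_cD_G(c). \tag{10}$$

Directly from the definition, the excess of $\mathrm{pAUC}_\sigma(tG)$ tends, as $t\downarrow0$, to

$$\tfrac\ell2\{D_G(c_1)+D_G(c_2)\}. \tag{11}$$

*Step 2: the distributions.* Choose $\alpha\in\{\alpha_1,\alpha_2\}\cap(0,1)$. For small $\eta>0$, put $\gamma=\eta^{3/2}$ and $\varepsilon=\eta^3$. On $[0,1]$, define

$$s(u)=\tfrac12(\eta-|u-\alpha|)_+,\qquad \theta(u)=s(u)-\gamma u(1-u),$$

and extend both functions by zero. Let $W$ be supported on $[-1,0]$, with

$$P_0(W>-u)=u,\qquad P_1(W>-u)=u+\theta(u).$$

These are laws for small $\eta$, since $|\theta'|<1$. The ROC curve of $W$ has a narrow peak above the diagonal at $\alpha$, and lies slightly below the diagonal elsewhere.

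Apply Lemma 4. Approximate $F^\circ$ in probability by a score $F$ with smooth, strictly increasing plots and $\mathrm{Pen}(F)<\infty$. Its class laws are continuous. Because $\mu_0$ and $\mu_1$ are continuous, they can be made $2\varepsilon$-close to $\mu_0,\mu_1$. Hence

$$R_F(u)=u+\theta(u)+O(\varepsilon),\qquad R_{-F}(u)=u-\theta(1-u)+O(\varepsilon).$$

Since $\mathrm{Pen}(tF)\to0$ as $t\downarrow0$, (11) shows that the penalized supremum has excess at least

$$\ell(\eta-\gamma)/4-O(\varepsilon), \tag{12}$$

for all $\sigma$ and $\lambda$. The score $-F$ shows that $S$ has excess at least

$$\gamma\int_{\alpha_1}^{\alpha_2}u(1-u)\,du-\eta^2/2-O(\varepsilon). \tag{13}$$

*Step 3: an arbitrary additive score.* Let $G\in\mathcal A$ have continuous class laws, and take $a$ and $N$ from Lemma 4. For $a\ne0$,

$$\big|D_G(c)-\operatorname{sgn}(a)\,E\,\theta((N-c)/a)\big|\le2\varepsilon .$$

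For $a=0$, we have $|D_G|\le2\varepsilon$.

If $a\le0$, then $D_G\le\gamma/4+2\varepsilon$. By (9) and (10), both criteria have excess at most $\ell(\gamma/4+2\varepsilon)$.

If $a>0$, then $D_G\le\bar s+2\varepsilon$, where $\bar s(c)=E\,s((N-c)/a)$. The function $\bar s$ is nonnegative and has total variation at most $\eta$. Since $W$ has density at most $1$ in class $0$,

$$E_0\,\bar s(aW+N')\le\int s=\eta^2/2,$$

where $N'$ is an independent copy of $N$. By (9), the pAUC of $G$ has excess at most $\eta^2/2+3\varepsilon$.

These bounds on the pAUC extend to scores with ties. Add vanishing independent noise, which can be absorbed into $N$, and use (C2). Thus $S$ has excess $O(\eta^{3/2})$, which is smaller than (12) for small $\eta$.

Finally, take $\zeta=\eta^2$. By (12), a score within $\zeta$ of the penalized supremum has $\mathrm{pAUC}_\sigma$ excess of order $\eta$, so it must have $a>0$. Its pAUC excess is then at most $\eta^2$. For small $\eta$, this is below (13) by more than $\zeta$. ∎

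## References

1. Komori O, Eguchi S: **A boosting method for maximizing the partial area under the ROC curve.** *BMC Bioinformatics* 2010, **11**:314.
2. Komori O: **A boosting method for maximization of the area under the ROC curve.** *Annals of the Institute of Statistical Mathematics* 2011, **63**:961-979.
3. Eguchi S, Copas J: **A class of logistic-type discriminant functions.** *Biometrika* 2002, **89**:1-22.
4. Ma S, Huang J: **Regularized ROC method for disease classification and biomarker selection with microarray data.** *Bioinformatics* 2005, **21**:4356-4362.
5. Gao W, Zhou ZH: **On the consistency of AUC pairwise optimization.** *Proceedings of IJCAI* 2015. arXiv:1208.0645.
6. Charoenphakdee N, Lee J, Sugiyama M: **On symmetric losses for learning from corrupted labels.** *Proceedings of ICML* 2019.
7. Mao A, Mohri M, Zhong Y: **Ranking with abstention.** 2023. arXiv:2307.02035.
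8. Zou KH, Hall WJ, Shapiro DE: **Smooth non-parametric receiver operating characteristic (ROC) curves for continuous diagnostic tests.** *Statistics in Medicine* 1997, **16**:2143-2156.
9. Yellott JI: **The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution.** *Journal of Mathematical Psychology* 1977, **15**:109-144.
10. Chen H, Varshney PK, Kay SM, Michels JH: **Theory of the stochastic resonance effect in signal detection: Part I, fixed detectors.** *IEEE Transactions on Signal Processing* 2007, **55**:3172-3184.
11. Dvoretzky A, Wald A, Wolfowitz J: **Elimination of randomization in certain statistical decision procedures and zero-sum two-person games.** *Annals of Mathematical Statistics* 1951, **22**:1-21.
12. Sussmann HJ, Liu W: **Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories.** *Proceedings of the 30th IEEE Conference on Decision and Control* 1991.
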